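# Sharp rates for diffusion-based posterior sampling in linear inverse problems via DDIM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Li, Cai, Chen and Li (2026) proved that their Posterior-DDIM sampler is consistent for linear inverse problems, and left its rate open. We determine the rate in the setting of their main theorem. With $M$ steps equally spaced in log-SNR and the best stochasticity parameter, the worst-case total variation error is $M^{-2/3}$ up to logarithms. The best parameter lies outside the range they analyze. The cost is exponential in the signal-to-noise ratio (SNR), even for a two-point prior in the plane. We then show that replacing the extra stochasticity by resampling removes this defect. The resulting sampler has a non-asymptotic guarantee for every operator and every prior with a finite second moment, and it amplifies score error by only a universal constant. Its worst-case cost has an explicit exponent, and no algorithm using learned scores can improve that exponent, including its leading constant.

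**Keywords:** diffusion models; linear inverse problems; DDIM; posterior sampling; query complexity

## 1 Introduction

A pre-trained diffusion model (Ho et al., 2020; Song et al., 2021) can serve as the prior for many inverse problems without retraining. Its denoiser is trained on isotropic noise, whereas measurements usually reveal some directions much better than others. This paper quantifies the cost of that mismatch.

### 1.1 Motivation: from consistency to rates

We observe
$$Y=AX_0+\varepsilon,\qquad X_0\in\mathbb R^d,\quad \varepsilon\sim\mathcal N(0,\sigma^2I),$$
where $A$ has rank $r$, and we wish to sample $X_0$ given $Y$. For a prior supported in the ball of radius $R$, write $\mathsf{snr}=R^2\|A\|^2/\sigma^2$.

Posterior-DDIM (Jiao et al., 2026) imposes the measurement along each singular direction until the diffusion SNR overtakes the observation SNR. On the kernel of $A$ it runs DDIM with a large stochasticity parameter $\eta$. Their Theorem 1 assumes a bounded prior, exact scores and equal nonzero singular values. It states that the error vanishes as the step size $\delta\to0$, provided $\eta=\delta^{-p}$ with $1/2<p<2/3$. They ask for the rate, and for its dependence on the noise level, the operator and the discretization.

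### 1.2 An overview of our contributions

- **The rate of Posterior-DDIM** (Theorems 1 and 2). The error is $\widetilde O(\eta^{-2}+\eta\delta+\eta^3\delta^2)$, and the first two terms are unavoidable. Consistency therefore extends to $0<p<2/3$, and $p=1/3$ is optimal. Some priors require $e^{(1/2-o(1))\mathsf{snr}}$ steps.
- **General operators, unbounded priors and learned scores** (Theorem 3). For a resampled version, the number of particles is governed by a conditional information density between the diffusion state and the measurement.
- **The optimal exponent** (Theorems 4 and 5). For every $A,\sigma,R$, the logarithm of the minimax number of denoiser calls is an explicit quantity $\mathsf D$, up to $\widetilde O(\sqrt d)$. Always $\mathsf D\le\mathsf{snr}/8$, and in fixed dimension $\mathsf D$ grows only logarithmically in $\mathsf{snr}$.

### 1.3 Related work

For general priors with learned scores, the benchmark is rejection sampling. Gupta et al. (2024) bound its cost by $\mathrm{poly}(d)\,(C/\sigma)^m$ for $m$ measurements, bounded covariance, $\|A\|\le1$ and constant failure probability. They also prove a $2^{\Omega(m)}$ lower bound at a particular noise level, assuming exponentially hard one-way functions. For inpainting a constant fraction of the coordinates, we lower the power of $1/\sigma$ from $m$ to $m(d-m)/d$. We prove that this power is optimal in the query model, with no cryptographic assumption. Xu and Chi (2024) give another consistent sampler. Faster guarantees are known under conditions on the susceptibility or log-concavity of the prior (Bruna and Han, 2024; Xun et al., 2025).

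Filtering along a noised measurement is due to Trippe et al. (2023), and was developed by Cardoso et al. (2024), Dou and Song (2024) and Corenflos et al. (2024). Our second sampler belongs to this family, and our contribution is its analysis. Strasman et al. (2026) give finite-particle bounds based on forgetting. Golowich et al. (2026) bound the error of general particle methods through tails of density ratios, in the spirit of Chatterjee and Diaconis (2018). Theirs is the closest result to our Theorem 3. These works do not identify the optimal cost of an inverse problem.

Our proofs borrow several ideas. The corrected density in Appendix A follows Talay and Tubaro (1990). The frozen-particle argument comes from Andrieu et al. (2010, 2018) and Huggins and Roy (2019). Xun and Price (2026) hide a codebook behind an inexact denoiser to prove lower bounds for unconditional sampling. The constant $1/8$ also appears in Vence-Nogueira (2026), for the different problem of sampling Lipschitz tilts of a Gaussian from exact function values.

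## 2 Preliminaries

Throughout, $c,C$ are positive universal constants.

**Diffusion models.** We use the squared diffusion SNR as the clock. A forward state $\alpha X_0+\sigma' Z$ has time $t=\alpha^2/\sigma'^2$. After multiplication by $\alpha/\sigma'^2$, the forward process becomes
$$h(t)=tX_0+W(t),$$
with $W$ a Brownian motion. Generation runs toward larger $t$. The denoiser, which is equivalent to the score, is $\mu_t(h)=\mathbb E[X_0\mid h(t)=h]$. On a grid $(t_i)$ we write $\Delta_i=t_{i+1}-t_i$.

**Measurements.** Rotate coordinates so that $A^\top A/\sigma^2=\operatorname{diag}(H_1,\dots,H_d)$. For a vector of times $\tau$, let $h(\tau)=(h_s(\tau_s))_{s\le d}$. The sufficient statistic $\bar Y=A^\top Y/\sigma^2$ has the same conditional law given $X_0$ as $h(H)$, so we take $\bar Y=h(H)$. Minima $t\wedge H$ and maxima $t\vee H$ are coordinatewise.

**Posterior-DDIM.** Suppose that the nonzero singular values are equal. Rescale the signal so that $H_s=1$ for $s\le r$ and $H_s=0$ otherwise. Then $\mathsf{snr}=R^2$. Superscripts $\mathsf o,\mathsf u$ denote the observed and unobserved blocks, and $y$ is the value of $\bar Y^{\mathsf o}$. Use the grid
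$$t_i=e^{2\delta(i-n)},\qquad t_0\le\tfrac12,\qquad t_n=1,\qquad t_M=T\ge2.$$
Put $g_i=\sqrt{t_i}$, $z_i=\hat h_i^{\mathsf u}/g_i$ and $\rho=\sqrt{1-\eta(1-e^{-2\delta})}$. Algorithm 1 of Jiao et al., with $\eta_0=1$ and $\eta_1=\eta$, reads
$$\begin{aligned}
\hat h_i^{\mathsf o}&=t_iy+\sqrt{t_i(1-t_i)}\,Z &&(i\le n),\\
\hat h_{i+1}^{\mathsf o}&=\hat h_i^{\mathsf o}+\Delta_i\mu^{\mathsf o}_{t_i}(\hat h_i)+\sqrt{\Delta_i}\,\xi_i^{\mathsf o} &&(i\ge n),\\
z_{i+1}&=\rho z_i+(g_{i+1}-\rho g_i)\mu^{\mathsf u}_{t_i}(\hat h_i)+\sqrt{1-\rho^2}\,\xi_i^{\mathsf u} &&(i\ge0).
\end{aligned}\tag{1}$$
Here $Z,\xi_i$ are independent standard Gaussians, and independently $z_0\sim\mathcal N(0,\sigma_0^{-2}I)$ with $\sigma_0\in[3/4,5/4]$. As in their proof, the measurement is imposed exactly at the threshold $t_n=1$.

Let $\mathsf{err}(y)$ be the total variation (TV) distance between the law of $\hat h_M$ and that of $h(T)$ given $y$. If the posterior has a density, the conditional law of $h(T)/T$ converges to it in TV as $T\to\infty$. For singular priors the smoothing is needed, since the output always has a density.

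## 3 Main results

### 3.1 Theoretical guarantees: the rate of Posterior-DDIM

**Theorem 1.** *In the setting of (1), let $\|X_0\|\le R$ with $R\ge1$, and let $\eta\ge2$ and $\eta\delta\le1/4$. For every $y$,*
$$\mathsf{err}(y)\le e^{CR^2}\Big(dT(1+\|y\|)\log\frac1\delta\Big)^{C}\Big(\frac1{\eta^2}+\eta\delta+\eta^3\delta^2\Big).\tag{2}$$

Since $M=\log(T/t_0)/(2\delta)$, the choice $\eta=\delta^{-1/3}$ gives error $\widetilde O(M^{-2/3})$. The square in $\eta^{-2}$ combines two effects. The unobserved block reaches the threshold with error $1/\eta$. It then recovers within time $1/\eta$, and only during that time can it bias the observed block. The proof is in Appendix A.

The next result, proved in Appendix B, shows that this rate cannot be improved and that the exponential factor cannot be removed.

**Theorem 2.** *Consider (1) with $0<r<d$.*

*(a) Let $T\le3$, $\delta\le c$, $\eta\ge2$ and $\eta\delta\le1/4$. Some prior on the unit ball has*
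$$\mathsf{err}(y)\ge c\,(\eta^{-2}+\eta\delta)/\log^2(1/\delta)\qquad\text{whenever }y_1\in[1,2].$$

*(b) For each $\kappa<1/2$ there is $c_\kappa>0$ such that, for all large $R$, some two-point prior in the ball of radius $R$ has $\mathbb E\,\mathsf{err}(\bar Y^{\mathsf o})\ge c_\kappa$ whenever $M\le e^{\kappa R^2}$. This holds for all $\eta,\delta$ with $\rho\in(0,1]$.*

In particular, every $p\in(1/2,2/3)$ gives a worst-case rate slower than $M^{-1/2}$.

### 3.2 Algorithm: Filtered-DDIM

The failure in Theorem 2(b) occurs because the sampler commits to a mode before the measurement has been fully imposed. Resampling can undo such a choice. We keep the SNR partition, use $\eta=1$ in every direction, and run $N$ particles. From now on $A$ is arbitrary.

Suppose $\mathbb E\|X_0\|^2\le m_2$, and fix a smoothing level $\zeta>0$. Set
$$T=H_{\max}+\zeta^{-2},\qquad \ell=\log(1+m_2T),\qquad t_i=(e^{i\ell/M}-1)/m_2.$$
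Step $i$ has a measurement-dominated part $a_i=t_{i+1}\wedge H-t_i\wedge H$ and a remainder $b_i=\Delta_i\mathbf 1-a_i$. Let $\hat\mu_i$ be the learned denoiser at $t_i$, with $\hat\mu_0=0$. Products and quotients of vectors are coordinatewise, and each $\xi$ is a fresh standard Gaussian.

**Algorithm 1 (Filtered-DDIM).**

1. For each $s$, draw a Brownian bridge from $0$ to $\bar Y_s$ on $[0,H_s]$. Let $O_{i,s}$ be its increment over $[t_i\wedge H_s,t_{i+1}\wedge H_s]$. Start all particles at $0$.
2. For $i=0,\dots,M-1$, give each particle $h$ the weight
$$w_i(h)=\exp\big(\langle\hat\mu_i(h),O_i\rangle-\tfrac12\langle\hat\mu_i(h),a_i\hat\mu_i(h)\rangle\big).$$
Independently $N$ times, select a parent $h$ in proportion to the weights and move it to $h+O_i+b_i\hat\mu_i(h)+\sqrt{b_i}\,\xi$.
3. With $h$ the first final particle, output $\hat X=(h-\bar Y)/(T-H)+\sqrt{\zeta^2-1/(T-H)}\,\xi$.

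The algorithm uses at most $MN$ denoiser calls and no derivatives of the denoiser.

### 3.3 Theoretical guarantees: non-asymptotic posterior correctness

With $\xi$ independent of $(X_0,Y)$, define
$$\mathsf{Err}=\mathbb E\,\mathsf{TV}\big(p_{\hat X\mid Y},p_{X_0+\zeta\xi\mid Y}\big),\qquad \varepsilon_{\rm score}^2=\sum_{i=1}^{M-1}\Delta_i\,\mathbb E\|(\hat\mu_i-\mu_{t_i})(h(t_i))\|^2.$$
For the prior $p_0$, let
$$\Phi(\tau)=\int e^{\langle h(\tau),x\rangle-\langle x,\tau x\rangle/2}p_0(\mathrm dx),\qquad \iota(t)=\log\frac{\Phi(t\vee H)\,\Phi(t\wedge H)}{\Phi(t)\,\Phi(H)}.$$
The mean of $\iota(t)$ is the conditional mutual information $I(h(t);\bar Y\mid h(t\wedge H))$. It measures how much the generated part of the state says about the part of the measurement not yet imposed.

**Theorem 3.** *For every $A$, every prior with $\mathbb E\|X_0\|^2\le m_2$, and all $M\ge\ell$, $N\ge1$, $\bar\iota\ge0$,*
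$$\mathsf{Err}\le\mathbb P\Big(\max_{i<M}\iota(t_i)>\bar\iota\Big)+\frac{16Me^{\bar\iota}\log(eN)}N+7\sqrt{\frac{\ell(1+d\ell)}M}+5\,\varepsilon_{\rm score}.$$

**Corollary 1.** *Suppose that the prior is a mixture of $K$ product measures in the singular basis. Then $\mathbb Ee^{\iota(t)}\le K$. Hence $M=\widetilde O(d/\epsilon^2)$ and $N=\widetilde O(KM^2/\epsilon^2)$ give $\mathsf{Err}\le\epsilon+5\varepsilon_{\rm score}$.*

The algorithm does not need to know the components. For the prior of Theorem 2(b), its cost is polylogarithmic in $R$. Both results are proved in Appendix C.

### 3.4 Theoretical guarantees: the optimal exponent

For $v\in[0,\infty)^d$, put
$$\mathsf C_t^+(v)=\frac12\sum_{H_s>t}\log\frac{1+H_sv_s}{1+tv_s},\qquad \mathsf C_t^-(v)=\frac12\sum_{H_s<t}\log\frac{1+tv_s}{1+H_sv_s}.$$
For a Gaussian signal with variances $v$, these are the information held only by the measurement and the information held only by the diffusion state. Define
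$$\mathsf D=\max_{0\le t\le H_{\max}}\ \max_{\sum_sv_s\le R^2}\ \min\{\mathsf C_t^+(v),\mathsf C_t^-(v)\}.$$

**Theorem 4.** *Let $\epsilon\in(0,1)$, $m_2=R^2$, $M=\lceil\ell(1+d\ell)/\epsilon^2\rceil$ and $u=\log(5M/\epsilon)$. There is an $N$ with*
$$\log(MN)\le\mathsf D+C(\sqrt{\mathsf Du}+u)$$
*such that $\mathsf{Err}\le9\epsilon+5\varepsilon_{\rm score}$ for every prior in the ball of radius $R$.*

Call a denoiser *$\epsilon_0$-accurate* if $t\,\mathbb E\|(\hat\mu_t-\mu_t)(h(t))\|^2\le\epsilon_0^2$ for all $t$. This is the usual $L^2$ bound on the noise predictor. It implies $\varepsilon_{\rm score}^2\le\epsilon_0^2(2\ell+\log(eM))$, because $\Delta_i/t_i\le2\ell/M+1/i$.

**Theorem 5.** *Fix any $A,\sigma,R$. Let $\epsilon_0\in(0,1)$, $\zeta^{-2}\ge H_{\max}+4d^2/R^2$ and $L=\log(d(2+\mathsf{snr})/\epsilon_0)$. Suppose that a randomized algorithm makes at most $Q$ adaptive denoiser queries. Suppose also that it has $\mathsf{Err}\le1/2$ for every prior in the ball of radius $R$ and every $\epsilon_0$-accurate denoiser. Then*
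$$\log(Q+1)\ge\mathsf D-C(\sqrt{dL}+L).$$

The proofs are in Appendices D and E. Three cases make $\mathsf D$ concrete.

**Equal nonzero singular values.** For $0<r<d$,
$$\frac{r(d-r)}{2d}\log\Big(1+\frac{\mathsf{snr}}d\Big)\le\mathsf D\le\frac{r(d-r)}{2d}\log\Big(1+\frac{\mathsf{snr}}{\min\{r,d-r\}}\Big).\tag{3}$$
For the lower bound, take $v_s=R^2/d$ and choose $t$ to equate $\mathsf C_t^\pm$. For the upper bound, concavity makes $v$ constant on each block, and the minimum is at most $\frac{d-r}d\mathsf C_t^++\frac rd\mathsf C_t^-$. When half the coordinates are observed at high SNR, the cost is about the square root of that of rejection sampling.

**Arbitrary operators.** The inequalities $\log(1+x)\le x$ and $\min\{a,b\}\le\sqrt{ab}$ give
$$\mathsf D\le R^2(H_{\max}-H_{\min})/8\le\mathsf{snr}/8.$$
The constant $1/8$ is optimal: apply (3) and Theorem 5 with $d=2r\asymp\mathsf{snr}^{3/2}$.

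**Full column rank.** Let $\bar H$ be the geometric mean of the $H_s$. Letting every $v_s\to\infty$ gives $\mathsf D\le\frac14\sum_s|\log(H_s/\bar H)|$, with equality in the limit $R\to\infty$. This bound does not depend on the noise level.

## 4 Discussion

Extra stochasticity gives consistency at the rate $M^{-2/3}$, while resampling attains the optimal exponent in the noise level and the operator. Several questions remain open.

Theorem 1 concerns uniform grids and constant $\eta$. We do not know whether its term $\eta^3\delta^2$, which matters only for $p>1/2$, is necessary. We have not analyzed the corrected update that Jiao et al. use for unequal singular values. Our guarantee in that case is for Algorithm 1 and is averaged over $Y$. Finally, Theorem 5 is an oracle bound that uses the small errors allowed in the denoiser, so exact scores might permit a smaller exponent.

## A Proof of Theorem 1

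Write $\rho=e^{-\vartheta}$, so that $\vartheta\asymp\eta\delta$ and $\vartheta\le1/2$. In this appendix $\widetilde O$ hides a prefactor of the form in (2). For signed measures it refers to the TV norm. Since $\mathsf{err}\le1$, we may assume that $1/\eta$ and $\eta\delta$ are below the reciprocal of any fixed such prefactor.

**Lemma 1.** *Consider a chain $z_{i+1}=\rho z_i+(1-\rho)f_i(z_i)+\sqrt{1-\rho^2}\,\xi_i$ with $\|f_i\|\le B:=3R$. There is $J=\widetilde O(1/\vartheta)$, not depending on the $f_i$, such that its laws after $J$ steps from any two points of norm at most $3/\delta$ are within $\delta^2$ in TV.*

*Proof.* Unrolling the recursion gives
$$\|z_i\|\le\|z_0\|+B+\|\xi'_i\|,\tag{4}$$
where $\xi_i'$ is a centered Gaussian with covariance at most $I$.

We couple two copies in rounds. First use the same noise for $\lceil2\log(1/\delta)/\vartheta\rceil$ steps. This reduces a difference of norm at most $\delta^{-2}$ to a vector $w$ with $\|w\|\le3B$.

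For the next $k=\lceil1/\vartheta\rceil$ steps, add $(1-j/k)w$ to the first copy at step $j$. The shifted process starts at the second copy and ends at the first. Its transition means differ from those of the chain by at most $5B\vartheta$, and $1-\rho^2\ge\vartheta$. So the two terminal laws have KL divergence at most $25B^2$. By the Bretagnolle–Huber inequality $1-\mathsf{TV}\ge e^{-\mathsf{KL}}/2$, they can be made to meet with probability at least $e^{-25B^2}/2$.

Repeat for $e^{CB^2}\log(1/\delta)$ rounds. By (4), all rounds start within distance $\delta^{-2}$ except with probability at most $\delta^3$. ∎

Given the observed path, the lemma applies to (1) while $t_i\le2$. Since $J\delta=\widetilde O(1/\eta)$, we have $t_{n-J}\ge3/4$ and $t_{n+2J}\le3/2$.

Next let $X$ have any law $\nu$ on the ball of radius $R$, and let $G$ be diagonal with $\|G\|\le2\sqrt T$. Let $\pi_G$ be the density of $z=GX+\xi$. It equals $e^{F}$ times the standard Gaussian density, where
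$$F(z)=\log\int e^{\langle Gx,z\rangle-\|Gx\|^2/2}\nu(\mathrm dx).$$
Put $m(z)=\mathbb E[X\mid z]$, so that $\nabla F=Gm$ and $\nabla^2F=G\operatorname{Cov}(X\mid z)G$. For diagonal $B$, let $\mathcal T_B$ be the pushforward by $z\mapsto z+Bm(z)$.

**Lemma 2.** *Let $\psi$ be a fixed polynomial in $z$, $F$ and the derivatives of $F$. If $\|B\|\le1/(4R^2\sqrt T)$, then, uniformly in $\nu$,*
$$\mathcal T_B(\psi\pi_G)=\psi\pi_G-\nabla\cdot(\psi\pi_GBm)+\widetilde O(\|B\|^2),\tag{5}$$
$$\mathcal T_B\pi_G-\pi_{G+B}=-\tfrac12\textstyle\sum_{j,k}\partial_j\partial_k\big(\pi_G[B\operatorname{Cov}(X\mid z)B]_{jk}\big)+\widetilde O(\|B\|^3).\tag{6}$$

*Proof.* Derivatives of $F$ and $m$ in $(z,G)$ are polynomials in $z$, $G$ and conditional moments of $X$. Thus $F$, $m$ and their derivatives of fixed order are bounded by $(CdRT(1+\|z\|))^C$.

For $\theta\in[0,1]$, the map $z+\theta Bm(z)$ is a diffeomorphism whose inverse Jacobian has norm at most $2$. Differentiate the change-of-variables formula $k\le3$ times in $\theta$, and integrate in the original variable $z$. This bounds the $k$-th derivative of $\mathcal T_{\theta B}(\psi\pi_G)$ by $\widetilde O(\|B\|^k)$. Testing against smooth functions shows that its value at $\theta=0$ is $(-\nabla\cdot)^k(\psi\pi_G(Bm)^{\otimes k})$.

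The derivatives of $\pi_{G+\theta B}$ obey the same bounds, and at $\theta=0$ they equal $(-\nabla\cdot)^k(\pi_G\mathbb E[(BX)^{\otimes k}\mid z])$. Taylor's theorem gives both claims. ∎

**Step 1. Control the discretization after the threshold.** Fix $l$ with $t_l\in[1,3/2]$, and any $x$. Start (1) at $\hat h_l^{\mathsf o}=x$, with $z_l$ drawn from its true conditional law given $h^{\mathsf o}(t_l)=x$. We claim that $\hat h_M$ is then within
$$\epsilon_*=\widetilde O(\eta\delta+\eta^3\delta^2)$$
of the law of $h(T)$ given $h^{\mathsf o}(t_l)=x$.

Let $\nu$ be the law of $X_0$ under this conditioning. For $i>l$, set $\tilde g_i=\sqrt{t_i-t_l}$ and use the state $((\hat h_i^{\mathsf o}-x)/\tilde g_i,\,z_i)$. Its target law is $\pi_i=\pi_{G_i}$ with $G_i=\operatorname{diag}(\tilde g_iI,g_iI)$, and the denoiser is the corresponding $m$.

The step from $l$ to $l+1$ would be exact if the denoiser were replaced by a draw of $X_0$ given the state. This replacement shifts the Gaussian transition by a centered vector of $\widetilde O(\sqrt\vartheta)$ standard deviations. A second-order expansion of the Gaussian density shows that this step costs $\widetilde O(\vartheta)$.

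For $i>l$, put $P_i=\operatorname{diag}((\tilde g_i/\tilde g_{i+1})I,\rho I)$ and $B_i=P_i^{-1}G_{i+1}-G_i$. The transition $K_i$ is $\mathcal T_{B_i}$ followed by the Ornstein–Uhlenbeck (OU) step $z\mapsto P_iz+(I-P_i^2)^{1/2}\xi$. The OU step maps $\pi_{G_i+B_i}$ exactly to $\pi_{i+1}$.

The two blocks of $B_i$ are $\beta_i=\Delta_i/\tilde g_i$ and $g_i(e^{\vartheta+\delta}-1)$. We have $\delta\le\beta_i=\widetilde O(\sqrt{\delta/(i-l)})$, so
$$\textstyle\sum_i\beta_i=\widetilde O(1),\qquad\sum_i\beta_i^2=\widetilde O(\delta).$$

In the rest of this step, $\nabla$ and the Laplacian $\Delta$ act on the unobserved block. Define
$$\varphi_i=F+\Delta F+\tfrac12\|\nabla F\|^2-\langle z^{\mathsf u},\nabla F\rangle.$$
Direct differentiation gives $\nabla\cdot(\pi_i\nabla^2F)=\pi_i\nabla\varphi_i$.

We need the effect of the OU step on $\varrho=\varphi_i\pi_i$ and on $\varrho=\nabla\cdot(\pi_i\nabla\varphi_i)$. Its unobserved part adds $\vartheta\nabla\cdot(\nabla\varrho+z^{\mathsf u}\varrho)+\widetilde O(\vartheta^2)$. Its observed part runs for time $\log(\tilde g_{i+1}/\tilde g_i)\le\beta_i/\tilde g_i$. The density of $\varrho$ relative to the standard Gaussian depends on $z^{\mathsf o}$ only through $\tilde g_iz^{\mathsf o}$. So the generator of the observed part, applied to $\varrho$, has norm $\widetilde O(\tilde g_i)$, and this part changes $\varrho$ by $\widetilde O(\beta_i)$. The same estimates hold for $\varrho=\nabla\cdot(\varphi_i\pi_i\nabla F)$.

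Also $\varphi_{i+1}\pi_{i+1}-\varphi_i\pi_i=\widetilde O(\beta_i)$, by smoothness in $G$. Therefore (6) and (5) give
$$\begin{aligned}
\pi_iK_i-\pi_{i+1}&=-\tfrac12\vartheta^2\,\nabla\cdot(\pi_i\nabla\varphi_i)+\widetilde O(\vartheta^3+\vartheta\beta_i+\beta_i^2),\\
(\varphi_i\pi_i)K_i-\varphi_{i+1}\pi_{i+1}&=\vartheta\,\nabla\cdot(\pi_i\nabla\varphi_i)+\widetilde O(\vartheta^2+\beta_i).
\end{aligned}$$
The leading terms cancel for the signed measure $(1+\vartheta\varphi_i/2)\pi_i$, which is within $\widetilde O(\vartheta)$ of $\pi_i$. Markov kernels contract the TV norm, so summing over $i$ gives $\widetilde O(\vartheta+\vartheta^3/\delta)$. This proves the claim.

**Step 2. Show that errors in the unobserved block are damped.** Fix a measurable $f$ with values in $[0,1]$. Let $u_i(x,z)$ be the mean of $f(\hat h_M)$ when (1) starts from $(x,z)$ at index $i\ge n$. Let $\bar u_i(x)=\mathbb E[f(h(T))\mid h^{\mathsf o}(t_i)=x]$.

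For $t_i\le3/2$, the function $\bar u_i$ is $\widetilde O(1)$-Lipschitz. Indeed, the conditional law of $X_0$ is $R$-Lipschitz in $x$ for TV, and the remaining Gaussian noise has variance at least $1/2$.

Compare runs of $J$ steps from $(x,z)$ and $(x,z')$, where $\|z\|,\|z'\|\le3/\delta$. We use two estimates.

- With shared noise, their observed blocks differ by at most $2R(t_{i+J}-t_i)=\widetilde O(1/\eta)$.
- Their terminal laws are within $\widetilde O(\eta^{-1/2})$ in TV. To see this, delete the drift of the observed block in each run. By Pinsker's inequality this costs at most $R\sqrt{t_{i+J}-t_i}$. The observed path then evolves on its own, so we may condition on it and apply Lemma 1.

Let $D_k$ be the supremum of $|u_{n+kJ}(x,z)-\bar u_{n+kJ}(x)|$ over all $x$ and all $\|z\|\le(k+1)/\delta$. Split $u_{i+J}$ into $\bar u_{i+J}$ and the remainder. Apply the first estimate to the former and the second to the latter, using (4) to discard large states. Then average over $z'$ from the true conditional law, and use Step 1. For $k=0,1$ this yields
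$$D_k\le\epsilon_*+\widetilde O(1/\eta)+\widetilde O(\eta^{-1/2})D_{k+1}.$$
Since $D_2\le1$, we obtain $D_0=\widetilde O(\epsilon_*+1/\eta)$.

**Step 3. Bound the error at the threshold.** Condition on $Z$. Write $\omega_i=\sqrt{t_i(1-t_i)}$ and $x_i=t_iy+\omega_iZ$, and let $K_i^Z$ be the kernel of $z_i$. Let $\pi_i^Z$ be the law of $h^{\mathsf u}(t_i)/g_i$ given $h^{\mathsf o}(t_i)=x_i$. The law $\pi_n^Z$ does not depend on $Z$.

Let $\Pi_i(t,x)$ be the law of $g_{i+1}X_0^{\mathsf u}+\xi$ given $h^{\mathsf o}(t)=x$. Applying (6) to the unobserved block gives
$$\pi_i^ZK_i^Z-\pi_{i+1}^Z=e_i(Z)+\widetilde O(\vartheta^2),\qquad e_i(Z)=\Pi_i(t_i,x_i)-\Pi_i(t_{i+1},x_{i+1}).$$

The first two derivatives of $\Pi_i$ have norm $\widetilde O(1)$. In particular, the even function $\omega\mapsto\Pi_i(t,x+\omega Z)+\Pi_i(t,x-\omega Z)$ has derivative $\widetilde O(\omega\|Z\|^2)$. On the window $n-J\le i\le n$, the $\omega_i$ decrease from $\widetilde O(\eta^{-1/2})$ to $0$. Summing over the window therefore gives
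$$\sum_i\|e_i(Z)\|=\widetilde O\Big(\frac{1+\|Z\|}{\sqrt\eta}\Big),\qquad\sum_i\|e_i(Z)+e_i(-Z)\|=\widetilde O\Big(\frac{1+\|Z\|^2}{\eta}\Big).$$

The denoiser is $R^2$-Lipschitz. By the KL chain rule and Pinsker's inequality, the kernels $S_i^{\pm}=K_{i+1}^{\pm Z}\cdots K_{n-1}^{\pm Z}$ differ by $\widetilde O(\|Z\|/\sqrt\eta)$ from every starting point.

Now telescope the error over the window. Lemma 1 handles the error present at its start, and the terms $\widetilde O(\vartheta^2)$ sum to $\widetilde O(\vartheta)$. For the rest, pair $Z$ with $-Z$:
$$e_i(Z)S_i^++e_i(-Z)S_i^-=\big(e_i(Z)+e_i(-Z)\big)S_i^-+e_i(Z)(S_i^+-S_i^-).$$
After averaging over $Z$, the law of $z_n$ is within $\widetilde O(1/\eta+\vartheta)$ of the true conditional law given $y$.

**Step 4. Combine the bounds.** Integrate $u_n(y,\cdot)-\bar u_n(y)$ against the law of $z_n$. Steps 1–3 give
$$|\mathbb Ef(\hat h_M)-\bar u_n(y)|\le\epsilon_*+\widetilde O(1/\eta+\vartheta)D_0+\delta^2=\widetilde O(\eta^{-2}+\epsilon_*).\qquad∎$$

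## B Proof of Theorem 2

Our priors use the first observed coordinate and one unobserved coordinate. The other coordinates do not affect these two, so we take $d=2$, $r=1$ and $y\in[1,2]$.

### B.1 Proof of part (a)

Let $S\sim\mathcal N(0,v)$ with $v=1/(C_0\log(1/\delta))$ and $C_0$ large. We first use Gaussian priors and then truncate them.

**Step 1. The term $\eta^{-2}$.** Take $X_0=(S,S)$. Both components of the denoiser equal $k_i(h^{\mathsf o}+h^{\mathsf u})$, where $k_i=v/(1+2vt_i)$. Put $x_i=v(t_i\wedge1)y/(1+v(t_i\wedge1))$.

Consider the reference point $(t_iy,\,t_ix_i)$ for $i\le n$, and $(y+(t_i-1)x_n,\,t_ix_n)$ for $i\ge n$. The denoiser there equals $x_i$, and for $i=M$ the point is the true conditional mean. Let $a_i$ be its first coordinate minus $\mathbb E\hat h_i^{\mathsf o}$, and let $e_i=g_ix_i-\mathbb Ez_i$. Then $e_0\ge0$, $a_i=0$ for $i\le n$, and
$$\begin{aligned}
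e_{i+1}&=\rho e_i+(g_{i+1}-\rho g_i)k_i(a_i+g_ie_i)+g_{i+1}(x_{i+1}-x_i),\\
a_{i+1}&=a_i+\Delta_ik_i(a_i+g_ie_i)\qquad(i\ge n).
\end{aligned}$$
All terms are nonnegative. Each of the last $\asymp1/\vartheta$ steps before $n$ contributes at least $cv\delta$ to $e_n$, so $e_n\ge cv/\eta$. Since $e_{n+j}\ge\rho^je_n$, it follows that $a_M\ge cv^2/\eta^2$. Both terminal laws are Gaussian, and the true variance is of order one. Hence $\mathsf{err}(y)\ge cv^2/\eta^2$.

**Step 2. The term $\eta\delta$.** This term matters only if $\eta\ge\delta^{-1/3}$. Take $X_0=(0,S)$. The variance deficit $V_i=1+vt_i-\operatorname{Var}z_i$ satisfies
$$V_{i+1}=\lambda_i^2V_i+(g_{i+1}-\rho g_i)^2\frac v{1+vt_i},\qquad\lambda_i=\rho+(g_{i+1}-\rho g_i)\frac{vg_i}{1+vt_i}\in\Big[\rho,\frac{1+\rho}2\Big].$$
Thus $V_M\ge cv\vartheta-Ce^{-c\eta}$, and $\mathsf{err}(y)\ge cv\eta\delta$.

**Step 3. Truncate.** Condition $S$ on $[-1/2,1/2]$. This changes the target by at most $\delta^{10}$. It also changes the denoiser by at most $\delta^{10}$ wherever $\|h\|\le1/(8v)$, since there the Gaussian posterior of $S$ has mean in $[-1/4,1/4]$ and variance at most $v$.

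Unrolling (1) under the Gaussian prior gives $\max_i\|\hat h_i\|_{L^2}\le C+Cv\max_i\|\hat h_i\|_{L^2}$. So the iterates are Gaussian with bounded second moments. Each leaves the region above with probability at most $e^{-c/v^2}$, and outside it the denoisers differ by at most $1+2v\|h\|$. The mean squared difference of the denoisers is therefore $O(\delta^{20})$ at every step.

In the KL chain rule, these differences carry weights $O(\vartheta t_i)$, which sum to $O(\eta)$. The two runs are thus within $O(\delta^9)$ in TV. Choosing the worse of the two priors proves the claim. ∎

### B.2 Proof of part (b)

Choose $t_*\in(1/2,1)$ with $t_*^3/2>\kappa$. Put $K=2\sqrt{t_*/(1-t_*)}$ and $q=e^{-K^2}/64$, and choose $a$ with $e^{-2a}\le q/2$. Let $X_0$ be uniform on $\pm(a,D)$, where $D^2=R^2-a^2$. Then
$$\mu_t(h)=(a,D)\tanh(ah^{\mathsf o}+Dh^{\mathsf u}),$$
and $\mathbb P(h^{\mathsf u}(T)<0\mid y)\le q$ for large $R$. We show that $\mathbb P(z_M<0)\ge2q$. This suffices because the probability of $y\in[1,2]$ is positive and depends only on $\kappa$.

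**Step 1. The wrong mode is chosen with constant probability.** Let $k$ be the first index with $t_k>t_*$. The update of $z_i$ is nondecreasing in $z_i$, in $\hat h_i^{\mathsf o}$ and in the noise.

When $y=0$, the variable $z_k$ is symmetric. It is a linear form in the unobserved noise variables plus a nondecreasing function of them. The form has nonnegative coefficients and norm at least $4/5$. So $z_k$ has density at most $1/2$, and $\mathbb P(z_k\le-1/2)\ge1/4$.

For $y\in[1,2]$ and $i<k$, we have $\hat h_i^{\mathsf o}\le\sqrt{t_i(1-t_i)}(Z+K)$. Thus $z_k$ is dominated by the run with $y=0$ and $Z$ shifted by $K$. Cauchy–Schwarz for this Gaussian shift gives $\mathbb P(z_k\le-1/2)\ge e^{-K^2}/16=4q$.

**Step 2. The choice persists.** Realize the observed noise after index $n$ through a Brownian motion $B$. For $i\ge k$,
$$\hat h_i^{\mathsf o}/t_i\le2+a+|Z|+\sup_{u\ge0}B(u)/(1+u).$$
With probability at least $1-q$, the right side is below a constant $C_\kappa$. Condition on such $(Z,B)$ and on $z_k\le-1/2$.

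Put $\tilde z_i=z_i+g_i/4$, so that $\tilde z_k\le-1/4$. While $\tilde z_i\le0$, the argument of $\tanh$ is at most $t_i(aC_\kappa-D/4)$. For large $D$, with $\Gamma=t_*D$, this implies
$$\tilde z_{i+1}\le\rho\tilde z_i-(1-\rho)\Gamma+\sqrt{1-\rho^2}\,\xi_i^{\mathsf u}.$$
Up to the first crossing of zero, therefore, $\tilde z_i\le-r_i/4-(1-r_i)\Gamma+r_iW_i$. Here $r_i=\rho^{i-k}$, and $W_i$ is a Gaussian random walk with variance $V_i=r_i^{-2}-1$.

Let $r_*=1-\sqrt{t_*}$. A crossing with $r_i\ge r_*$ requires $W_i\ge1/4+r_*\Gamma V_i/2$. By the exponential martingale inequality, this happens for some $i$ with probability at most $e^{-r_*\Gamma/4}$. Each remaining index has crossing probability at most $e^{-t_*\Gamma^2/2}$. The total is at most $e^{-r_*\Gamma/4}+Me^{-t_*^3D^2/2}\le q$ for large $R$. Hence $\mathbb P(z_M<0)\ge2q$. ∎

## C Proof of Theorem 3 and Corollary 1

Let $\mathbb P$ be the joint law of the increments
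$$O_i=h(t_{i+1}\wedge H)-h(t_i\wedge H),\qquad U_i=h(t_{i+1})-h(t_i)-O_i.$$
The bridge in Algorithm 1 gives $(Y,O)$ its true law. Given $O$, the variable $Y$ carries no further information about $U$. Under $\mathbb P$, the output map produces $X_0+\zeta\xi$ with $\xi$ independent of $(X_0,Y)$. So it suffices to bound the TV distance between $\mathbb P$ and the law of $(O,U)$ along the ancestors of the output particle.

Write $h_i=\sum_{j<i}(O_j+U_j)$. Let $\widehat{\mathbb P}$ be the learned model. Under it, given the past, $O_i$ and $U_i$ are independent Gaussians with means $a_i\hat\mu_i(h_i)$, $b_i\hat\mu_i(h_i)$ and variances $a_i,b_i$. Let $\mathbb Q$ be the law with zero means. Put $\kappa=\mathsf{TV}(\mathbb P,\widehat{\mathbb P})$.

**Step 1. Compare the true and learned models.** This is a standard estimate (cf. Benton et al., 2024). Let $e(t)=\mathbb E\|X_0-\mu_t(h(t))\|^2$. The I-MMSE identity of Guo et al. (2005) states that $\int_0^Te=2I(X_0;h(T))$, and the Gaussian capacity bound makes this at most $d\ell$. Taking expectations of the two log-densities relative to $\mathbb Q$ gives
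$$2\,\mathsf{KL}(\mathbb P\|\widehat{\mathbb P})=\sum_i\Delta_i\mathbb E\|X_0-\hat\mu_i(h_i)\|^2-\int_0^Te\le\varepsilon_{\rm score}^2+\sum_i\Delta_i(e_i-e_{i+1}).$$
Here $e_0=m_2$ and $e_i=e(t_i)$ for $i\ge1$.

Set $\gamma=e^{\ell/M}-1\le2\ell/M$. Then $\Delta_0=\gamma/m_2$ and $\Delta_i=(1+\gamma)\Delta_{i-1}$. Summation by parts bounds the last sum by $\gamma+\gamma\int_0^Te$. Pinsker's inequality yields
$$9\kappa\le7\sqrt{\ell(1+d\ell)/M}+5\varepsilon_{\rm score}.\tag{7}$$

**Step 2. Bound the particle error given $O$.** For $p\le q$, let $\mathcal F_{p,q}=\sigma(U_{<p},O_{<q})$. Let $\Phi_{p,q}$ and $\hat\Phi_{p,q}$ be the densities of $\mathbb P$ and $\widehat{\mathbb P}$ on this $\sigma$-field, relative to $\mathbb Q$. Define
$$\hat\Lambda_{p,q}=\frac{\hat\Phi_{p,q}\hat\Phi_{0,p}}{\hat\Phi_{p,p}\hat\Phi_{0,q}},\qquad\beta=\frac1N\max_{q\le M}\sum_{1\le p<q}\hat\Lambda_{p,q}.$$
The same ratio formed from $\Phi$ satisfies $\Lambda_{p,M}=e^{\iota(t_p)}$.

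Fix $O$, and let $K_i$ be the kernel that moves a particle. Set $\bar w_i=w_i\hat\Phi_{0,i}/\hat\Phi_{0,i+1}$ and $Q_if=\bar w_iK_if$. Then $\widehat{\mathbb P}(\cdot\mid O)$ is the path law $\prod_i\bar w_i(h_i)K_i(h_i,\mathrm dh_{i+1})$, and
$$\hat\Lambda_{p,q}=(Q_p\cdots Q_{q-1}1)(h_p).$$

The $N^M$ possible sequences of ancestor labels contribute equally. Summing over them shows that the ancestral path has density $\mathbb E^h[1/Z_M]$ relative to $\widehat{\mathbb P}(\cdot\mid O)$. Here
$$Z_q=\prod_{i<q}\frac1N\sum_{j=1}^N\bar w_i(h_i^j),$$
and $\mathbb E^h$ freezes particle 1 along the path $h$ while the other particles evolve as usual.

Put $\Gamma_p(f)=Z_pN^{-1}\sum_jf(h_p^j)$. For $f\ge0$, conditioning on generation $p-1$ gives
$$\mathbb E^h\Gamma_p(f)=\frac{f(h_p)}N\,\mathbb E^hZ_p+\frac{N-1}N\,\mathbb E^h\Gamma_{p-1}(Q_{p-1}f).$$
Iterate this from $Z_q=\Gamma_{q-1}(Q_{q-1}1)$, and use $\hat\Lambda_{0,q}=1$. We get
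$$\mathbb E^hZ_q\le1+\frac1N\sum_{1\le p<q}\hat\Lambda_{p,q}\,\mathbb E^hZ_p.$$
If $\beta<1$, induction gives $\mathbb E^hZ_M\le1/(1-\beta)$. By Jensen's inequality the density is then at least $1-\beta$. So the conditional TV error is at most $\widehat{\mathbb E}[1\wedge\beta\mid O]$.

Changing the law of $O$ costs $\kappa$, and so does changing the target to $\mathbb P$. Hence
$$\mathsf{Err}\le2\kappa+\widehat{\mathbb E}[1\wedge\beta].\tag{8}$$

**Step 3. Remove the maximum over $q$.** Fix $p$. The measure on $\mathcal F_{p,M}$ with $\mathbb Q$-density $\hat\Phi_{p,p}\hat\Phi_{0,M}/\hat\Phi_{0,p}$ is a probability. Under it, $(\hat\Lambda_{p,q})_q$ is the likelihood ratio martingale of $\widehat{\mathbb P}$. Doob's maximal inequality bounds the mean of $N\wedge\max_q\hat\Lambda_{p,q}$ under this measure by $\log(eN)$. On the event $\hat\Lambda_{p,M}\le16e^{\bar\iota}$, the measure $\widehat{\mathbb P}$ is at most $16e^{\bar\iota}$ times this one. Summing over $p$ gives
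$$\widehat{\mathbb E}[1\wedge\beta]\le\widehat{\mathbb P}\Big(\max_{p<M}\hat\Lambda_{p,M}>16e^{\bar\iota}\Big)+\frac{16Me^{\bar\iota}\log(eN)}N.\tag{9}$$

**Step 4. Return to the true model.** With $L_{p,q}=\hat\Phi_{p,q}/\Phi_{p,q}$,
$$\hat\Lambda_{p,M}=e^{\iota(t_p)}\frac{L_{p,M}L_{0,p}}{L_{p,p}L_{0,M}}.$$
As $p$ varies, each of the four factors is a likelihood ratio along a filtration. Let $E$ be the event that such a ratio ever exceeds $2$. Stopping at the first crossing gives $\mathbb P(E)\le\widehat{\mathbb P}(E)/2$, so $\widehat{\mathbb P}(E)\le2\kappa$. In the same way, the ratio ever falls below $1/2$ with $\widehat{\mathbb P}$-probability at most $\kappa$.

Thus the fraction is at most $16$ for all $p$, except with $\widehat{\mathbb P}$-probability $6\kappa$. The probability in (9) is therefore at most $7\kappa+\mathbb P(\max_{p<M}\iota(t_p)>\bar\iota)$. Combining this with (7)–(9) proves Theorem 3. ∎

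**Proof of Corollary 1.** Let $q_\tau(k)$ be the posterior probability of component $k$ given $h(\tau)$. For a product prior, $\iota(t)=0$. By Bayes' rule, for every $k$,
$$e^{\iota(t)}q_{t\vee H}(k)=q_t(k)\,q_H(k)/q_{t\wedge H}(k).$$
Summing over $k$ gives $e^{\iota(t)}\le\sum_kq_t(k)/q_{t\wedge H}(k)$. Each term has mean one by the tower property. Apply Markov's inequality and Theorem 3 with $e^{\bar\iota}=3KM/\epsilon$. ∎

## D Proof of Theorem 4

By Theorem 3 and a union bound, it suffices to prove that for each $t$,
$$\mathbb P\big(\iota(t)>\mathsf D+4\sqrt{\mathsf Du}+6u\big)\le5e^{-u}.\tag{10}$$
We may assume $t\le H_{\max}$, since otherwise $\iota(t)=0$.

**Step 1. Compare with a Gaussian prior.** Both $\mathsf C_t^\pm$ are concave in $v$. By the minimax theorem, there are $\theta\in[0,1]$ and a feasible $v$ such that $v$ maximizes $\theta\mathsf C_t^++(1-\theta)\mathsf C_t^-$, with value at most $\mathsf D$.

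Let $\Psi(\tau)$ be the analogue of $\Phi(\tau)$ for the prior $\mathcal N(0,\operatorname{diag}v)$. Put
$$\phi(\tau)=e^{\langle h(\tau),X_0\rangle-\langle X_0,\tau X_0\rangle/2},\qquad\mathsf i=\log(\phi/\Phi),\qquad\mathsf j=\log(\phi/\Psi).$$
Then $\iota(t)=\mathsf i(t)+\mathsf i(H)-\mathsf i(t\vee H)-\mathsf i(t\wedge H)$. For $\tau\le\tau'$,
$$\mathbb Ee^{\mathsf i(\tau)-\mathsf i(\tau')}=1,\qquad\mathbb E\,\frac{\Psi(\tau')\Phi(\tau)}{\Psi(\tau)\Phi(\tau')}=1.$$
For the first identity, integrate $X_0$ against its posterior given the path up to $\tau'$. For the second, change to Wiener measure, under which $\Psi$ is a martingale.

By Markov's inequality, each of the bounds
$$\mathsf i(\tau)-\mathsf i(\tau')\le u,\qquad\mathsf i(\tau')-\mathsf i(\tau)\le\mathsf j(\tau')-\mathsf j(\tau)+u$$
fails with probability at most $e^{-u}$. Pair the four terms of $\iota(t)$ in both ways, and average with weights $\theta$ and $1-\theta$. With probability at least $1-4e^{-u}$,
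$$\iota(t)\le S+2u,\qquad S=\theta[\mathsf j(H)-\mathsf j(t\wedge H)]+(1-\theta)[\mathsf j(t)-\mathsf j(t\wedge H)].$$

**Step 2. Establish concentration.** Condition on $X_0=x$. Then $S=\sum_s\omega_sJ_s$ has independent terms, where $\omega_s=\theta$ if $H_s>t$ and $\omega_s=1-\theta$ otherwise. In coordinate $s$, let $\alpha=t\wedge H_s$, $\beta=t\vee H_s$ and $k=(\beta-\alpha)v_s/(1+\beta v_s)$. The Gaussian predictive density of $h_s(\beta)-h_s(\alpha)$ gives
$$J_s=-\tfrac12\log(1-k)+\tfrac12e^2+\sqrt{1-k}\,e\,\xi-\tfrac12k\xi^2,\qquad e=\sqrt{(\beta-\alpha)(1-k)}\,\frac{x_s-v_sW_s(\alpha)}{1+\alpha v_s}.$$
Here $\xi$ is a standard Gaussian independent of $e$, and $\operatorname{Var}e\le1$. Moreover,
$$\mathbb Ee^2-k=(x_s^2-v_s)\,\frac{\partial}{\partial v_s}\log\frac{1+\beta v_s}{1+\alpha v_s}.$$
The vector $(x_s^2)_s$ is feasible, so first-order optimality of $v$ gives
$$\textstyle\sum_s\omega_s\mathbb Ee_s^2\le\sum_s\omega_sk_s\le-\sum_s\omega_s\log(1-k_s)\le2\mathsf D.\tag{11}$$

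Let $0\le\lambda\le1/4$ and $b=\lambda+\lambda^2$. Integrating first over $\xi$ and then over $e$ gives
$$\log\mathbb Ee^{\lambda(J_s+\frac12\log(1-k))}\le-\frac12\log(1+\lambda k)+\frac{b\,\mathbb Ee^2}{2(1-b)}\le\frac\lambda2(\mathbb Ee^2-k)+\lambda^2\Big(\frac74\mathbb Ee^2+\frac k4\Big).$$
Apply this with $\lambda\omega_s$, sum over $s$, and use (11). We obtain $\log\mathbb Ee^{\lambda(S-\mathsf D)}\le4\lambda^2\mathsf D$. Chernoff's bound gives $\mathbb P(S>\mathsf D+4\sqrt{\mathsf Du}+4u)\le e^{-u}$, which proves (10). ∎

## E Proof of Theorem 5

Let $u=C_0L$ with $C_0$ large, and let $w=2\sqrt{du}+2u$. We use the bound $\mathbb P(|\chi_k^2-k|>w)\le2e^{-u}$ for $k\le d$ (Laurent and Massart, 2000). We may assume $\mathsf D>1+4w$.

**Step 1. Construct the prior.** Take a maximizer $(t^*,v^*)$ in the definition of $\mathsf D$, and set
$$v_s=\Big(1-\frac1{2d}\Big)v_s^*+\frac{R^2}{4d^2}.$$
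This lowers each of $\mathsf C_{t^*}^\pm$ by at most $1$. Decrease $t^*$ to a value $t$ with $\mathsf C_t^-(v)=\mathsf D-1-4w$. Writing $\mathsf C(\tau)=\frac12\sum_s\log(1+\tau_sv_s)$, we have
$$\mathsf C(H)-\mathsf C(t)=\mathsf C_t^+(v)-\mathsf C_t^-(v)\ge4w.$$

Let $\mathcal S=\{s:H_s<t\}$ and $k=|\mathcal S|$. Define
$$\|x\|_*^2=\sum_{s\in\mathcal S}(t+1/v_s)x_s^2,\qquad\varrho=\sqrt{k+w}+\sqrt{2u},$$
so that $\varrho^2\le k+5w$.

Order $\mathcal S$ by increasing $v_s$. Call $x$ admissible if $\|x\|\le R$ and every initial partial sum of $(x_s^2/v_s-1)_{s\in\mathcal S}$ is at most $w$. Under $\gamma=\mathcal N(0,\operatorname{diag}v)$, Markov's inequality shows that this has probability at least $1/(4d)-2de^{-u}\ge1/(8d)$. Let $\nu\le8d\gamma$ be $\gamma$ conditioned on admissibility. The prior is uniform on $K=\lceil e^{\mathsf C(t)+2w}\rceil$ independent draws $c_1,\dots,c_K$ from $\nu$.

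Define $\mathsf j$ from $\gamma$ as in Appendix D. When $X_0\sim\gamma$, the variable $2(\mathsf j(\tau)-\mathsf C(\tau))$ is a difference of two $\chi_d^2$ variables. So when $X_0\sim\nu$,
$$\mathbb P(|\mathsf j(\tau)-\mathsf C(\tau)|>w)\le32de^{-u}.\tag{12}$$

**Step 2. Construct the denoiser.** For a query $(\lambda,h)$ with $\lambda\le t$, return the denoiser of $\nu$. For $\lambda>t$, define the center $m$ by $m_s=v_sh_s/(1+\lambda v_s)$, and list the indices $j$ with $\|c_j-m\|_*\le\varrho$. Return the posterior mean restricted to this list, or $0$ if the list is empty.

*Accuracy for $\lambda>t$.* Condition on an admissible signal $x$. Then
$$\mathbb E\|x-m\|_*^2=\sum_{s\in\mathcal S}\frac{1+tv_s}{1+\lambda v_s}+\sum_{s\in\mathcal S}\frac{1+tv_s}{(1+\lambda v_s)^2}\Big(\frac{x_s^2}{v_s}-1\Big)\le k+w.$$
The last step is summation by parts, since the weights in the second sum decrease and lie in $[0,1]$.

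Put $B=4d^2/R^2$ and $q=(\lambda+B)/(t+B)$. As a function of the standardized noise, $\|x-m\|_*$ is $q^{-1/2}$-Lipschitz. By Gaussian concentration, the list misses the signal with probability at most $e^{-uq}$. Therefore
$$\lambda\,\mathbb E\|\hat\mu_\lambda-\mu_\lambda\|^2\le4R^2\lambda e^{-uq}\le4(\mathsf{snr}+4d^2)e^{-u}\le\epsilon_0^2.$$

*Accuracy for $\lambda\le t$.* We use the soft-covering argument (Han and Verdú, 1993). Let $p_\lambda(h\mid x)$ be the density of $h(\lambda)$, let $f(x)=(R,x)\in\mathbb R^{d+1}$, and set
$$E_\lambda=\int\Big\|\frac1K\sum_jf(c_j)p_\lambda(h\mid c_j)-\int f(x)p_\lambda(h\mid x)\nu(\mathrm dx)\Big\|\,\mathrm dh.$$
The two denoisers differ by at most $2E_\lambda$ in mean and by at most $2R$ pointwise. Also $E_\lambda\le E_t$, because $h(\lambda)$ is obtained from $h(t)$ by a kernel that does not depend on $x$.

To bound $E_t$, split the pairs $(x,h)$ according to whether $\mathsf j(t)>\mathsf C(t)+w$. Use (12) on that part. On the other part, $p_t(h\mid x)$ is at most $e^{\mathsf C(t)+w}$ times the marginal density under $\gamma$. Bound the variance of the average there, and apply Cauchy–Schwarz in $h$. This gives
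$$\mathbb EE_t\le\sqrt2R\Big(64de^{-u}+\sqrt{e^{\mathsf C(t)+w}/K}\Big)\le100\,dRe^{-u}.$$
So $4tRE_t\le\epsilon_0^2$ with probability at least $0.99$ over the codebook. On that event the denoiser is $\epsilon_0$-accurate at all levels.

**Step 3. A successful sampler must find the signal.** Let $X_0=c_J$ with $J$ uniform. Say that index $j$ passes if $\mathsf j(H)$, evaluated with $c_j$ in place of $X_0$, is at least $\mathsf C(H)-w$. Consider the event that the output is within $\|\cdot\|_*$-distance $\varrho$ of a passing codeword.

The pair $(Y,X_0+\zeta\xi)$ satisfies this event with probability at least $0.99$. This follows from (12) and $\zeta^2(t+B)\le1$. Since $\mathsf{Err}\le1/2$ on accurate instances, $(Y,\hat X)$ satisfies it with probability at least $0.48$.

For $j\ne J$, the codeword $c_j$ is independent of $Y$, and $e^{\mathsf j(H)}$ integrates to one against $\gamma$. The probability that any such $j$ passes is at most $8dKe^{w-\mathsf C(H)}\le16de^{-w}\le0.01$. Hence
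$$\mathbb P(\|\hat X-c_J\|_*\le\varrho)\ge0.47.$$

**Step 4. Finding the signal takes many queries.** Rerun the algorithm with the same $Y$ and the same random seed, with $J$ deleted from all lists. The two runs agree until a query has its center within $\varrho$ of $c_J$. The centers and the output of the second run form at most $Q+1$ points. With probability at least $0.47$, one of them is within $\varrho$ of $c_J$. These points are conditionally independent of $c_J$ given $Y$.

Replace the law $\nu$ of $c_J$ by $\gamma$, at the cost of a factor $8d$. Given $Y$, the coordinates of $c_J$ in $\mathcal S$ are then independent Gaussians with precisions $H_s+1/v_s$. Except with probability $2e^{-u}$, their joint density at $c_J$ is at most
$$e^{-(k-w)/2}\prod_{s\in\mathcal S}\sqrt{(H_s+1/v_s)/(2\pi)}.$$
A $\|\cdot\|_*$-ball of radius $\varrho$ in $\mathbb R^{\mathcal S}$ has volume at most $e^{\varrho^2/2}\prod_{s\in\mathcal S}\sqrt{2\pi/(t+1/v_s)}$. The product of these two bounds is at most $e^{3w-\mathsf C_t^-(v)}$. A union bound gives
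$$0.47\le8d\big(2e^{-u}+(Q+1)e^{1+7w-\mathsf D}\big).$$
Thus $\log(Q+1)\ge\mathsf D-1-7w-\log(20d)$, which proves the theorem. ∎
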